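# No what-if? A linear ratio! Competitive index tuning from execution feedback, for additive gains and spare memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based index tuners replace the optimiser's what-if estimates with measured run times. Their guarantees assume a fixed statistical model of the workload. Competitive tuners need no such model and are compared with the best schedule of index builds and drops, but they must be told what every unbuilt index would have saved. We ask whether a tuner can be competitive without this information.

We show that it can. Suppose that index gains add up, that the workload is arbitrary but fixed in advance, and that no round takes longer than the cheapest index build. Gains may be negative, and the $n$ candidate indices may have any sizes and creation times. Our randomised tuner observes only the indices it has built. Against every schedule that leaves a fixed fraction of the memory budget unused, its expected total time is $O(\log n)$ times that schedule's execution time plus $O(n)$ times its creation time. The resulting competitive ratio $O(n)$ is optimal in the worst case. Against schedules using the whole budget, the ratio is $O(nk)$, where $k$ is the largest number of indices that fit. Even with twice the memory, the ratio can be exponential in $n$ if the tuner is deterministic or if indices may substitute for one another.

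## 1 Introduction

An index takes time to build, occupies memory, speeds up some statements and slows down others. An online tuner must weigh these effects while the workload changes. The natural benchmark is the best schedule of configurations in hindsight, with build times included.

Bruno and Chaudhuri [2] and Schnaitter and Polyzotis [3] proved guarantees against this benchmark. Their tuners use a what-if interface to price each statement under configurations that do not exist. The guarantees therefore hold in the optimiser's cost model, which may be far from actual run times.

Perera et al. [1] proposed learning from execution instead. They attribute a measured gain to each materialised index, add these gains, and select indices with a combinatorial bandit. Their regret bound assumes that expected gains are a fixed linear function of known features. It also prices each alternative from the learner's own previous configuration, so it does not compare the total times of two schedules. Can execution feedback support such a comparison, with no statistical model?

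There are two obstacles. First, a good schedule may spend almost no time over very many rounds. Exploration must therefore be paced by time wasted, and cannot be paced by rounds elapsed. Second, a trial of an expensive index spans many decisions about cheap ones. The trial occupies memory, which changes those decisions, which in turn changes the wasted time that ends the trial. The tuner thus has no direct control over the probability of observing a given gain.

We address both obstacles with a clock that counts an index's first savings as waste, whether or not the index is present. Every run from a given state must then accumulate a certain amount of waste. We prove that the expected waste is at most a constant times this amount, plus a term paid for by the benchmark. This lets us compare a run that tries an index with a run that does not.

Our contributions are as follows. The upper bounds assume additive gains, a workload fixed in advance, and rounds no longer than the cheapest build.

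- We give a tuner that is $O(n\min\{1/\delta,k\})$-competitive against schedules using a fraction $1-\delta$ of the budget, for arbitrary sizes, creation times and signed gains. The factor on the schedule's execution time is only $O(\min\{1/\delta,k\}\log n)$. The bound has no additive term and does not depend on the horizon (Theorem 1).
- For equal sizes, equal creation times and nonnegative gains, we obtain ratio $O(n)$ with no spare memory (Theorem 2).
- We prove a lower bound of $n/8$ for equal indices of which at most half fit. The optimal worst-case ratio is therefore $\Theta(n)$ for every fixed $\delta\in(0,1)$ (Theorem 3).
- We prove exponential lower bounds for deterministic tuners and for indices that substitute for one another (Theorems 4 and 5).

To our knowledge, no earlier tuner restricted to execution feedback has a competitive ratio polynomial in $n$.

## 2 Problem Formulation

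There are $n\ge2$ candidate indices. Index $i\in[n]$ has a known size $m_i\in(0,M]$ and a known creation time $c_i\ge1$. Dropping an index is free. A *configuration* $s\subseteq[n]$ *fits* if $m(s):=\sum_{i\in s}m_i\le M$. We write sums of other index weights in the same way. Let $k$ be the largest cardinality of a configuration that fits.

The workload has $T$ rounds and is fixed before the tuner draws its random choices. As in the reward model of [1], the execution time of round $t$ is
$$C_t(s)=b_t-\sum_{i\in s}g_{i,t}.$$
Here $b_t$ is the time without indices and $g_{i,t}$ is the *gain* of index $i$. Negative gains represent maintenance, as in hybrid transactional and analytical (HTAP) workloads. We assume that $0\le C_t(s)\le1$ for every $s\subseteq[n]$. These numbers are otherwise arbitrary.

In round $t$, the tuner:

1. Chooses a configuration $s_t$ that fits, using only past observations.
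2. Builds $s_t\setminus s_{t-1}$, where $s_0=\emptyset$.
3. Observes $C_t(s_t)$ and the gains $g_{i,t}$ for $i\in s_t$.

For a *schedule* $H=(H_1,\dots,H_T)$ with $H_0=\emptyset$, define
$$C_{exc}(H)=\sum_t C_t(H_t),\qquad C_{cre}(H)=\sum_t c(H_t\setminus H_{t-1}),\qquad C_{tot}=C_{exc}+C_{cre}.$$
Let $S$ denote the tuner's schedule. Recommendation time is not included in $C_{tot}$; our tuners use $O(n)$ arithmetic operations per round.

**Definition 1.** A schedule has *slack* $\delta\in[0,1)$ if $m(H_t)\le(1-\delta)M$ for all $t$. A tuner is *$\rho$-competitive at slack $\delta$* if $\mathbb E\,C_{tot}(S)\le\rho\,C_{tot}(H)+\kappa$ for all workloads and all such schedules, with $\kappa$ independent of the workload.

**Notation.** Write $a_{i,t}=\max\{g_{i,t},0\}$ for the *saving* of index $i$ and $d_{i,t}=\max\{-g_{i,t},0\}$ for its *upkeep*. With $\beta_t=\min_sC_t(s)\ge0$,
$$C_t(s)=\beta_t+\sum_{i\notin s}a_{i,t}+\sum_{i\in s}d_{i,t},\qquad \beta_t+\sum_i(a_{i,t}+d_{i,t})\le1. \tag{1}$$
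For an interval of rounds $I=(u,v]$, we write $a_i(I)$ or $a_i(u,v]$ for $\sum_{t\in I}a_{i,t}$, and likewise for other sequences.

## 3 Credits for Online Index Selection

The tuner occasionally builds a random index, and keeps it while its observed savings pay for its memory. The parameters are
$$\gamma=\frac1{400},\qquad \Lambda=64n,\qquad Y_i=4\Lambda c_i,\qquad A=17+2\lceil\log_2n\rceil,\qquad \sigma_i=\frac{m_i}{2M}+\frac1{2k}.$$
We call $\sigma_i$ the *share* of index $i$. Shares lie in $[1/(2n),1]$, and $\sigma(s)\le1$ whenever $s$ fits.

**Credit.** Index $i$ has a credit $x_i\in[0,2Y_i]$. Savings raise the credit at rate $A$ below $Y_i$, and at rate $1$ from there to the cap. The saving needed to fill the account is thus
$$\psi_i(x)=\frac{(Y_i-x)^+}{A}+\min\{Y_i,\,2Y_i-x\}.$$
A saving $a$ takes credit $x$ to the value $F_i(x,a)$ defined by $\psi_i(F_i(x,a))=(\psi_i(x)-a)^+$.

The function $\psi_i$ is decreasing and 1-Lipschitz, with $Y_i\le\psi_i(0)\le2Y_i$. The map $F_i(\cdot,a)$ is nondecreasing and 1-Lipschitz, and
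$$F_i(F_i(x,a),a')=F_i(x,a+a'),\qquad F_i(x,a)\le x+Aa,\qquad F_i(0,a)\ge\min\{Aa,Y_i\}.$$

**The waste clock.** Using the credits at the start of round $t$, define
$$\tau_t=b_t-\sum_{i\in s_t}\bigl(a_{i,t}-\psi_i(x_i)\bigr)^+ .$$
The tuner can compute this, because $b_t=C_t(s_t)+\sum_{i\in s_t}g_{i,t}$. Absent indices will have zero credit, so
$$\tau_t=\beta_t+\sum_iq_{i,t},\qquad q_{i,t}:=\min\{a_{i,t},\psi_i(x_i)\}. \tag{2}$$
A saving therefore counts as waste unless it overflows a full account. In particular, $q_{i,t}=a_{i,t}$ when $i\notin s_t$. By (1), $\tau_t+\sum_id_{i,t}\le1$.

**Trials.** A newly built index receives a timer $r_i=3c_i$. An index is *held* while its credit or its timer is positive.

**Algorithm 1.** Start with all credits and timers zero, and with a counter $\omega=0$. In round $t$:

1. Let $s_t$ be the set of held indices. Execute the round and compute $\tau_t$.
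2. For each $i\in s_t$, set
$$x_i\leftarrow\bigl(F_i(x_i,a_{i,t})-d_{i,t}-\gamma\sigma_i\tau_t\bigr)^+,\qquad r_i\leftarrow(r_i-d_{i,t}-\tau_t)^+ .$$
3. Add $\tau_t$ to $\omega$. If $\omega\ge1$, call round $t$ a *tick* and reset $\omega$ to zero.
4. At a tick, draw at most one index $J$, with $\Pr(J=i)=1/(\Lambda c_i)$. If $J$ is not held and fits together with the held indices, *load* it by setting $r_J=3c_J$.

The held set always fits. The algorithm uses neither $T$ nor $\delta$.

**Theorem 1.** *In the model of Section 2, for every $\delta\in[0,1)$ and every schedule $H$ with slack $\delta$, Algorithm 1 satisfies*
$$\mathbb E\,C_{tot}(S)\le 8800\min\{1/\delta,\,k\}\,\bigl(A\,C_{exc}(H)+1536\,n\,C_{cre}(H)\bigr).$$

We have not optimised the constants.

**Remark 1.** If some builds are shorter than the longest round, run the algorithm with $\max\{c_i,1\}$ in place of $c_i$. The theorem then holds with the benchmark's builds priced in this way.

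## 4 Competitive Analysis

Fix the workload and the schedule $H$, and put $\varepsilon=\tfrac12\max\{\delta,1/k\}$. A set $D$ with $\sigma(D)<\varepsilon$ is either empty or has size below $\delta M$. Hence
$$\sigma(D)<\varepsilon\ \Longrightarrow\ H_t\cup D\text{ fits}. \tag{3}$$
We charge the tuner's costs to the deterministic sequence
$$o_t=A\,C_t(H_t)+3\,Y(H_t\triangle H_{t-1}).$$
Every drop follows a build, so
$$o(0,T]\le A\,C_{exc}(H)+1536\,n\,C_{cre}(H). \tag{4}$$

### 4.1 Accounts and blocks

Let $x_i^t$ be the credit at the end of round $t$, and let $\psi_i^t=\psi_i(x_i^t)$. Write $\ell_{i,t}=d_{i,t}+\gamma\sigma_i\tau_t$ for the deduction that applies if $i$ is held.

**Lemma 1.** *In every run, for every index $i$ and interval $I=(u,v]$:*

*(a) $q_i(I)\ge\min\{a_i(I),\psi_i^u\}$.*

*(b) $\sum_{t\in I:\,i\in s_t}q_{i,t}+\psi_i^v\le\psi_i^u+\ell_i(I)$.*

*(c) If $x_i^u=0$ and $i\in s_t$ for all $t\in I$, then $x_i^v\ge\min\{A\,a_i(I),Y_i\}-\ell_i(I)$.*

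*Proof.* When $i\in s_t$, crediting the saving lowers $\psi_i$ by exactly $q_{i,t}$. The deduction then raises it by an amount in $[0,\ell_{i,t}]$. In other rounds, and at loads, $\psi_i$ is unchanged. Summing gives (b).

The same observation gives $\psi_i^t\ge\psi_i^{t-1}-q_{i,t}$. If $q_{i,t}=a_{i,t}$ throughout $I$, then (a) is immediate. Otherwise $q_{i,t}=\psi_i^{t-1}\ge\psi_i^u-q_i(u,t-1]$ for some $t\in I$, which again gives (a).

Since $F_i(\cdot,a)$ is nondecreasing and 1-Lipschitz, induction gives $x_i^t\ge F_i(0,a_i(u,t])-\ell_i(u,t]$ under the hypothesis of (c). This proves (c). ∎

Define $P(x,I)=\sum_i\min\{a_i(I),\psi_i(x_i)\}$. By (2) and Lemma 1(a), every run satisfies
$$\tau(u,v]\ge P(x^u,(u,v]). \tag{5}$$
The right side does not depend on any draw made in round $u$ or later.

A *block* consists of the rounds after one tick, up to and including the next tick or round $T$. The first block begins at the start of the run. Each block has waste less than $2$, and a block ending in a tick has waste at least $1$.

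**Lemma 2.** *The last round $w^+$ of the block following a tick $w$ does not depend on the draw at $w$.*

*Proof.* Compare a draw that loads $J$ with one that loads nothing. Index $J$ starts the block with zero credit. Before any round of the block, it has contributed less than $1$ to the block's waste. Hence $\psi_J\ge Y_J-1\ge1$, and $q_{J,t}=a_{J,t}$ in both cases. The other accounts depend only on their own gains and on the clock. By induction over the rounds, the two clocks agree throughout the block. ∎

### 4.2 Indices that the benchmark does not hold

A *state* consists of the credits, timers and counter. We allow any state with $x_i\in[0,2Y_i]$, $r_i\in[0,3c_i]$ and a held set that fits.

Start the algorithm at the end of round $u$, in a state with $\omega=0$, and run it over $I=(u,v]$. Let $O$ be the set of initially held indices outside $H_u$. Let $N$ be the sum of $c_J$ over all loads in $I$. There are at most $\tau(I)$ ticks, and each contributes at most $n/\Lambda$ to $N$ in conditional expectation. Thus
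$$\mathbb E\,N\le\mathbb E\,\tau(I)/64. \tag{6}$$

**Lemma 3.** *Suppose that $\sigma(O)\le\varepsilon-h$ with $h>0$. Call a tick $w\in I$ crowded if $\sigma(s_w\setminus H_w)>\varepsilon-h/2$. In every run:*

*(a) There are at most $7N+800\,o(I)/h$ crowded ticks.*

*(b) $\sum_{t\in I}\sum_{j\in s_t\setminus(H_t\cup O)}d_{j,t}\le5N+o(I)$.*

*Proof.* A *stay* of $j\notin O$ is a maximal sequence of consecutive rounds of $I$ in which $j\in s_t\setminus H_t$, with no load of $j$ between them. It begins either just after a load in $I$, with credit zero, or when the benchmark drops $j$, with credit at most $2Y_j$. Each load or drop begins at most one stay.

Let $E$ be the initial credit of the stay plus $A$ times the savings of $j$ during it. Up to and including the round in which the timer reaches zero, waste and the upkeep of $j$ together total at most $3c_j+1$. In each later round except the last, the credit remains positive. The deductions in those rounds therefore total at most $E$. Adding the last round, the stay has upkeep at most $5c_j+E$ and waste at most $5c_j+E/(\gamma\sigma_j)$. It thus contains at most $6c_j+E/(\gamma\sigma_j)$ ticks.

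By (1), the savings over all stays total at most $\sum_{t\in I}C_t(H_t)$. Since $5c_j+2Y_j\le3Y_j$, part (b) follows.

Call a tick *early* if it is among the first $\lceil6c_j\rceil$ ticks of a stay begun by a load of some $j$. There are at most $7N$ early ticks. Summing the tick bounds over all stays, and using $6\gamma\sigma_jc_j+2Y_j\le3Y_j$, gives
$$\sum_{\text{ticks }w\in I\text{ not early}}\gamma\,\sigma\bigl(s_w\setminus(H_w\cup O)\bigr)\le o(I).$$
Each crowded tick in this sum contributes more than $\gamma h/2=h/800$. This proves (a). ∎

### 4.3 Comparing runs from the same state

The main lemma is an upper bound to accompany (5).

**Lemma 4.** *Start the algorithm at the end of round $u$ in any state with $\omega=0$. Suppose that the held indices outside $H_u$ have total share at most $\varepsilon-h$, with $h>0$. Then, for $I=(u,v]$,*
$$\mathbb E\,\tau(I)\le8P(x^u,I)+4000\,o(I)/h .$$

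*Proof.* We use induction on $v-u$, simultaneously for all $u$, all starting states and all $h$. The empty interval is trivial.

A *tenure* of index $i$ is a maximal interval $I'=(u',v']\subseteq I$ throughout which $i\in H_t$. Tenures are deterministic. By (2),
$$\tau(I)\le\sum_{t\in I}\Bigl(\beta_t+\sum_{i\notin H_t}a_{i,t}\Bigr)+\sum_{\text{tenures }(i,I')}q_i(I'). \tag{7}$$
Fix a tenure and put $\Phi=\psi_i^{u'}+\ell_i(I')$. By Lemma 1(b), the rounds in which $i$ is held contribute at most $\Phi$ to $q_i(I')$. If $i$ is absent in some round of $I'$, the same lemma, applied up to that round, gives $Y_i\le\Phi$. It remains to bound the savings missed while $i$ is absent.

**Classifying the ticks.** Consider a tick $w\in I'$ with $i\notin s_w$. Suppose that it is not crowded in the sense of Lemma 3. Call it *late* if $a_i(w,v']<Y_i$.

Otherwise, let $t^*\le v'$ be the first round with $a_i(w,t^*]\ge Y_i$. If nothing is loaded at $w$, all savings of $i$ in the next block count as waste. Hence $a_i(w,w^+]<2$ and $w^+<t^*$. Define
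$$L(w,t)=d_i(w,t]+\gamma\sigma_i\bigl(8P(x^w,(w,t])+8000\,o(w,t]/h\bigr).$$
Call $w$ *promising* if
$$L(w,t)\le a_i(w,t]/6\qquad\text{for all }t\in[w^+,t^*], \tag{8}$$
and *unpromising* otherwise. By Lemma 2, the type of $w$ is determined before the draw at $w$.

Split the rounds of $I'$ in which $i$ is absent into maximal intervals. The *head* of such an interval is its part up to and including its first tick, or the whole interval if it has no tick. Every absent round outside a head lies in the block following a crowded, late, promising or unpromising tick. We treat crowded ticks at the end, for all tenures together.

**Heads and late ticks.** Let $N'$ be the number of loads of $i$ in $I'$. There are at most $1+N'$ heads, and each misses less than $2$. The savings after the first late tick total less than $Y_i$. Since $Y_i\le\Phi$ whenever $i$ is ever absent in $I'$, these two classes contribute at most $2\Phi+2N'$.

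**Unpromising ticks.** For each such tick $w$, choose a round $t_w$ that violates (8). The interval $(w,t_w]\subseteq I'$ contains the block following $w$. Take a minimal subfamily of these intervals with the same union. It covers each round at most twice. On each interval, $a_i(w,t_w]<6L(w,t_w)$, and (5) bounds the term $P$ by the waste of the present run. The missed savings are therefore at most
$$12\Bigl[d_i(I')+\gamma\sigma_i\bigl(8\tau(I')+8000\,o(I')/h\bigr)\Bigr]. \tag{9}$$

**Promising ticks.** Condition on the history before the draw at a promising tick $w$, and on drawing $i$. Since $w$ is not crowded and $i\in H_w$, property (3) shows that $i$ is loaded. The new state has $\omega=0$, and its held indices outside $H_w$ have share at most $\varepsilon-h/2$.

As $w>u$, the induction hypothesis applies from this state with $h/2$ in place of $h$. Writing $G(t)=a_i(w,t]$ and using (8), we obtain
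$$\mathbb E\,\ell_i(w,t]\le L(w,t)\le G(t)/6\qquad(w^+\le t\le t^*). \tag{10}$$

We claim that, with conditional probability at least $1/2$, index $i$ is held throughout $(w,t^*]$. Suppose that its credit and timer are first both zero after the update in round $t<t^*$. Condition (8) gives $d_i(w,w^+]<1/3$, and $\tau(w,w^+]<2$. The timer therefore outlasts the first block, so $t>w^+$.

Expiry of the timer implies $\ell_i(w,t]\ge3\gamma\sigma_ic_i\ge z$, where $z=\gamma c_i/n$. Zero credit and Lemma 1(c) imply $\ell_i(w,t]\ge\min\{AG(t),Y_i\}$.

First consider the rounds $t\in(w^+,t^*)$ with $AG(t)<Y_i$, and put $f(t)=\max\{z,AG(t)\}$. Group these rounds by $\lfloor\log_2(f(t)/z)\rfloor$. There are at most $A$ groups, because $Y_i/z=102400\,n^2\le2^A$. If $t'$ is the last round of a group, a drop within that group implies $\ell_i(w,t']\ge f(t')/2$. By (10) and Markov's inequality, this has probability at most $1/(3A)$.

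A drop in any remaining round implies $\ell_i(w,t^*-1]\ge Y_i$. By (10), this has probability at most $1/6$. The total probability of a drop is at most $1/3+1/6$, which proves the claim.

Now remove the conditioning. Call a promising tick *successful* if $i$ is drawn there and is held throughout $(w,t^*]$. Each promising tick is successful with conditional probability at least $1/(2\Lambda c_i)$. The intervals $(w,t^*]$ of successful ticks are disjoint, since $i$ is absent in every promising tick. By Lemma 1(a), each contributes at least $Y_i$ to $q_i(I')$, in rounds where $i$ is held. There are thus at most $\Phi/Y_i$ successful ticks.

Each block misses less than $2$. The expected savings missed in blocks following promising ticks are therefore at most
$$2\cdot2\Lambda c_i\cdot\mathbb E\,\Phi/Y_i=\mathbb E\,\Phi .$$

**Summing over tenures.** Leave aside the misses in blocks following crowded ticks. The remaining contribution of the tenure has expectation at most $4\mathbb E\,\Phi+2\mathbb E\,N'$ plus the expectation of (9). This equals
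$$4\,\mathbb E\,\psi_i^{u'}+16\,d_i(I')+\sigma_i\Bigl(\tfrac14\mathbb E\,\tau(I')+240\,o(I')/h\Bigr)+2\,\mathbb E\,N'. \tag{11}$$

If $u'=u$ and $i\in H_u$, we may replace $\psi_i^u$ in (11) by $\min\{a_i(I),\psi_i^u\}$, because $q_i(I')\le a_i(I)$ always holds. Every other tenure begins with a build by the benchmark, and there $4\psi_i^{u'}\le8Y_i$. These $8Y_i$ terms, the terms $16\,d_i(I')$ and the first sum in (7) total at most $3o(I)$, by (1) and $A\ge16$.

Since $\sigma(H_t)\le1$, the terms $\sigma_i\tau(I')$ sum to at most $\tau(I)$, and the terms $\sigma_io(I')$ sum to at most $o(I)$. The numbers $N'$ sum to at most $N$. By Lemma 3(a), the blocks following crowded ticks contribute at most $14N+1600\,o(I)/h$ over all tenures. Therefore
$$\mathbb E\,\tau(I)\le4P(x^u,I)+3o(I)+1840\,o(I)/h+\tfrac14\mathbb E\,\tau(I)+16\,\mathbb E\,N .$$
Apply (6) and $h\le1$. Rearranging gives $\mathbb E\,\tau(I)\le8P(x^u,I)+3686\,o(I)/h$, which completes the induction. ∎

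### 4.4 Proof of Theorem 1

Take $I=(0,T]$ and $h=\varepsilon$. An index that the benchmark ever builds contributes at most $2Y_i$ to $P(0,I)$. Every other index contributes at most $a_i(I)$, which the benchmark pays as execution time. Thus $P(0,I)\le o(I)$, and Lemma 4 gives
$$\mathbb E\,\tau(I)\le4008\,o(I)/\varepsilon .$$

By (1) and (2), the tuner's execution time is at most $\tau(I)$ plus its upkeep. Upkeep on indices that the benchmark also holds is at most $C_{exc}(H)\le o(I)$. The remaining upkeep is at most $5N+o(I)$, by Lemma 3(b) with $O=\emptyset$. Creation time is at most $N$. Using (6),
$$\mathbb E\,C_{tot}(S)\le\bigl(1+\tfrac6{64}\bigr)\mathbb E\,\tau(I)+2o(I)\le4400\,o(I)/\varepsilon .$$
Substituting (4) and $1/\varepsilon=2\min\{1/\delta,k\}$ proves the theorem. ∎

**Remark 2.** The proof uses the memory constraint only through closure under subsets, property (3) and the bounds on the shares. For any downward-closed family of feasible configurations with maximum cardinality $k$, one may take $\sigma_i=\varepsilon=1/k$. This gives ratio $O(nk)$ against all feasible schedules, with one feasibility test per tick.

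## 5 Uniform Indices Under an Exact Budget

At zero slack, Theorem 1 loses a factor $k$. For uniform indices and read-only workloads, we avoid this loss by probing recently dropped indices more often than others.

**Theorem 2.** *In the model of Section 2, suppose that $m_i=1$, $c_i=c$ and $g_{i,t}\ge0$ for all $i,t$. There is a tuner satisfying $\mathbb E\,C_{tot}(S)\le64n\,C_{tot}(H)+15nc$ for every schedule $H$ that fits.*

*Proof.* The tuner works in phases. A phase begins with an old set $O$ of $k$ materialised indices, a base $B$ consisting of $k-1$ of them, and an empty set $F$ of marked indices. In the first phase, $O=B=\emptyset$. The tuner repeats the following *probe*.

1. Draw $J$ uniformly from $[n]$ or uniformly from $O\setminus B$, with probability $1/2$ each. In the first phase, always draw from $[n]$.
2. Hold $B\cup\{J\}$ until the sum of $C_t(B)$ over the probe reaches $c$. This sum is computable from the feedback.
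3. Mark each held index whose observed savings in this phase have reached $c$.
4. If $J$ is marked, add it to $B$. If now $|B|=k$, remove an unmarked member.

If step 4 finds no unmarked member, then $B=F$ has $k$ members. The tuner holds $B$ until a further $c$ of execution time accumulates, and then starts a new phase with $O=B$.

**The benchmark's cost.** Each complete phase costs the benchmark at least $c$. This is clear if it builds an index. Otherwise it stays within a fixed set of at most $k$ indices. It then either lacks a marked index throughout the phase, or stays within $F$ and pays at least $c$ in the final stage. There are therefore at most $1+C_{tot}(H)/c$ phases.

Fix a phase, with final marked set $F$. Let $\Gamma$ be the benchmark's cost in this phase and the previous one, and let $V$ be the set of indices it holds at some time in them. The set $V$ has at most $k$ members plus one for each build, and each member of $(O\cup F)\setminus V$ costs the benchmark at least $c$. Since $|O|=k$,
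$$|(V\cup F)\setminus O|\le\Gamma/c. \tag{12}$$
This also holds in the first phase, because the benchmark starts empty.

**The tuner's cost.** Let $X$ be the sum of $C_t(B)$ over all probe rounds. Each probe builds at most one index, and each final stage costs at most $2c$. Hence $C_{tot}(S)\le2X+3c+2C_{tot}(H)$.

By (1), $X\le C_{exc}(H)+Z$, where $Z$ is the sum over probe rounds of $\sum_{i\in H_t\setminus B}a_{i,t}$. Let $p_i$ be the probability of drawing $i$ in the current probe. The rounds of a probe do not depend on its draw. Thus $Z$ has the same expectation as
$$\widehat Z=\sum_{\text{probe rounds }t}a_{J,t}\,\mathbf 1\{J\in H_t\setminus B\}/p_J .$$

Within a phase, an index shows at most $3c$ of savings while being probed from outside $B$. We always have $1/p_i\le2n$. For $i\in O\setminus B$, we have $1/p_i\le2|O\setminus B|\le2(1+|F\setminus O|)$. By (12), a phase contributes at most
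$$3c\bigl(2n\,|V\setminus O|+2k(1+|F\setminus O|)\bigr)\le12n\Gamma+6nc$$
to $\widehat Z$. Summing over phases gives $\mathbb E\,Z\le30n\,C_{tot}(H)+6nc$, and the theorem follows. ∎

## 6 Limits of Execution Feedback

In this section, all sizes and creation times equal $1$. The tuner has room for $k<n$ indices, and the benchmark uses at most $p$, where $1\le p\le k$.

Each construction consists of phases in which the benchmark pays at most $p$ for creation and nothing for execution. Repeating the phases defeats any additive constant. For the random constructions, averaging yields a fixed workload with the same lower bound.

### 6.1 Why not a smaller ratio?

**Theorem 3.** *If $k\le n/2$, every randomised tuner has competitive ratio at least $n/8$, even for $p=1$ and nonnegative gains.*

*Proof.* A phase has $n$ rounds with $b_t=1$. One uniformly random index $j$ has gain $1$ throughout, and all others have gain zero. The benchmark holds $j$.

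Fix the earlier phases and the tuner's random choices. Until it holds $j$, the tuner sees execution time $1$ and zero gains. Consider its behaviour under this feedback. Order the indices that it lacks just before the phase by their first build, placing those never built last. There are at least $n/2$ such indices.

If $j$ has rank $r$ in this order, the tuner either pays for at least $r$ builds or pays $n\ge r$ for execution. Its expected cost is at least $\frac1n\sum_{r\le\lceil n/2\rceil}r\ge n/8$. ∎

For fixed $\delta\in(0,1)$, take $k=\lceil1/(1-\delta)\rceil$ and $n\ge2k$. Theorems 1 and 3 then show that the optimal worst-case ratio is $\Theta(n)$. Theorem 2 is also optimal up to a constant factor when $k\le n/2$.

### 6.2 Why not a deterministic tuner?

Put $Q=\binom np/\binom kp\ge(n/k)^p$. A configuration that fits contains at most a fraction $1/Q$ of all $p$-sets. For $n=4p$ and $k=2p$, the slack is $1/2$ and $Q\ge2^{n/4}$.

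**Theorem 4.** *Every deterministic tuner has competitive ratio at least $(Q-1)/p$, even for nonnegative gains.*

*Proof.* Simulate the next $\lceil Q\rceil-1$ rounds, always reporting execution time $1$ and zero gains. Some $p$-set $H$ is contained in none of the resulting configurations. In each of these rounds, set $b_t=1$, give gain $1$ to one index of $H\setminus s_t$, and give gain zero to all others. This reproduces the simulated feedback. The tuner pays at least $Q-1$, while holding $H$ costs at most $p$. ∎

The same construction can be run against any deterministic confidence-bound rule whose features reveal nothing about the gains.

### 6.3 Why not arbitrary interactions?

For this subsection only, replace additive gains by *substitutes*. Round $t$ has a set $U_t$ of usable indices. It costs $0$ if $s_t\cap U_t\ne\emptyset$, and $1$ otherwise. The tuner observes all of $s_t\cap U_t$.

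**Theorem 5.** *With substitutes, every randomised tuner has competitive ratio at least $(Q-2)/(8p)$.*

*Proof.* Assume that $Q>2$. For each phase, choose a uniformly random $p$-set $H$. Draw the sets $U_t$ independently and uniformly, subject to $|U_t\cap H|$ being odd. Holding $H$ incurs no execution time.

If $H\not\subseteq s_t$, then $s_t\cap U_t$ is a uniform subset of $s_t$. We can therefore couple the phase with a *null run*, independent of $H$, in which the feedback is always uniform. The two runs agree until they choose a configuration containing $H$. Each null round costs $1$ with conditional probability at least $2^{-k}$. Make the phase long enough that the null run's execution time is at least $Q$ with probability at least $1/2$.

Consider the null configurations before the round in which the number of builds in the phase reaches $Q/2-1$. They are subsets of at most $Q/2$ configurations that fit. Conditionally on the null run, with probability at least $1/2$ none of them contains $H$. In that case, the real run either makes at least $Q/2-1$ builds or follows the null run for the whole phase. Its cost is thus at least $Q/2-1$ with probability at least $1/4$. ∎

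## 7 Related Work

**Competitive physical design.** Bruno and Chaudhuri [2] give a 3-competitive algorithm for a single index. Schnaitter and Polyzotis [3] obtain ratio $2^{n+1}-1$ with arbitrary interactions and no storage budget, and improve it when the indices split into independent groups. They adapt the work function algorithm for metrical task systems [4]. On $N$ states, these systems have worst-case randomised ratio $\Theta(\log^2N)$ [5, 6]. All of these results assume that the costs of unchosen configurations are revealed.

**Learning from execution.** Our feedback and additive gains follow Perera et al. [1]. Their analysis builds on C²UCB [7], whose stochastic regret bounds were sharpened by Takemura et al. [8]. UTune [9] is a recent system that learns index benefits and their uncertainty.

For adversarial bandits with switching costs, regret against a fixed action grows as $T^{2/3}$ up to logarithmic factors [10]. See [11] for combinatorial actions and [12] for feedback graphs. Our guarantee is multiplicative and is incomparable with these regret bounds. It allows a changing benchmark and remains informative when that benchmark spends very little time per round.

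**Caching with partial information.** Blasco and Gündüz [13] and Bura et al. [14] study caches that observe requests only for stored items, under stochastic demand. Levy, Touitou and Rosenberg [15] study weighted paging with unknown fetching costs, where requests still name their pages. Antoniadis et al. [16] consider bandit access to predictors for metrical task systems.

**Borrowed techniques.** Credits with size-dependent rent come from GreedyDual-Size [17] and Landlord [18]. Comparison with a smaller cache goes back to Sleator and Tarjan [19]. Sampling inversely to cost appears in the Harmonic algorithm [20]. Keeping a sampled item in order to measure it resembles sample-and-hold [21]. Section 5 adapts marking and its phase accounting [22], and Theorem 5 uses the standard device of hiding a set behind a parity. The new ingredients of Theorem 1 are the clock (2) and the comparison of runs in Lemma 4.

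## 8 Discussion and Future Avenues

**Exact budgets.** For general sizes and creation times at zero slack, our bounds leave a gap between $\Omega(n)$ and $O(nk)$. Theorem 2 closes it only for uniform indices with nonnegative gains.

**The factor on execution time.** The logarithm in Theorem 1 comes from a union bound over the credit levels that a new index must pass through. We do not know whether it can be replaced by a constant while keeping the factor $O(n)$ on creation time.

**Limited interactions.** Theorem 5 uses queries with many usable indices and very long phases. It leaves open what is possible when each query has only a few alternatives.

**Practice.** We report no experiments, and the constants in Theorem 1 are large. The algorithm also takes the candidate set as given. Query text, which our model does not use, could reduce the number of indices worth probing.

## 9 Conclusions

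For additive gains, workloads fixed in advance and rounds no longer than a build, execution feedback suffices for a polynomial competitive ratio in online index selection. With any fixed fraction of spare memory, the optimal worst-case ratio is linear in the number of candidates. In our upper bound, the linear factor multiplies only the benchmark's creation time. The ratio can become exponential if randomisation is forbidden or if additive gains are replaced by unrestricted substitutes.
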